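\documentclass[10pt,a4paper]{article}
\usepackage{a4wide}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumitem}
\setlist{noitemsep}

\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\ceil}[1]{\left\lceil #1 \right\rceil}
\newcommand{\floor}[1]{\left\lfloor #1 \right\rfloor}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Scheduling heat pumps of few sizes in a meshed grid\\ with an error logarithmic in the number of loops}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fink showed how to schedule on/off heat pumps with heat buffers so that the peak of their total consumption exceeds the optimum by at most $E$, the largest size (electricity consumption) of one pump. This paper seeks such a guarantee on every line of a grid whose flows obey the linear Kirchhoff laws. Let $\beta$ be the number of independent loops of the grid and let $W$ be the sum of the distinct pump sizes. We give a deterministic polynomial-time algorithm with absolute error $O(W+E\log(\beta+2))$. For a bounded number of sizes, the error is therefore $O(E\log(\beta+2))$, whatever the numbers of houses, buses and time intervals. For arbitrary sizes and $T$ time intervals, a second algorithm rounds any fractional schedule with error $O(E(T+\log(\beta_e+2)))$ on a line $e$, where $\beta_e$ counts only the loops in the block containing $e$. Both algorithms satisfy the buffer constraints exactly. Measured against the linear relaxation, the logarithmic term is optimal even for identical pumps and one time interval. No polynomial-time algorithm has error $O(E)$ on all grids unless $\mathrm{P}=\mathrm{NP}$.
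\end{abstract}

\section{Introduction}

A heat pump with a hot water tank does not have to run at the moment when its heat is used. An operator can therefore spread the running times of many pumps and manage with thinner cables. Fink \cite{Fink} studied this problem for a single bottleneck through which all pumps are supplied. His error is at most the consumption of one pump, so it grows neither with the number of houses nor with the planning horizon.

A real grid has many bottlenecks. We consider a system formed by
\begin{itemize}
\item a substation, which balances the whole grid,
\item buses joined by lines of limited capacity, and
\item heating systems, each connected to one bus.
\end{itemize}
If the grid contains loops, the operator cannot choose the routes of the electricity. The consumption of each pump is divided among the lines by Kirchhoff's laws. We ask whether all lines can still be protected with an error that does not grow with the number of houses, and how this error depends on the loops.

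\subsection{Problem statement and results}\label{sec:problem}

Heating systems are modelled as in \cite{Fink}. There are $C$ converters (heat pumps) and $T$ time intervals. The variable $x_{c,t}\in\set{0,1}$ says whether converter $c$ runs in interval $t$. A running converter produces heat $H_c>0$ and consumes electricity $E_c\neq0$, where a negative value means production. Given heat demands $D_{c,t}$ and a fixed initial state, the buffer has to satisfy
\begin{equation}\label{eq:buffer}
s_{c,t+1}=s_{c,t}+H_cx_{c,t}-D_{c,t},\qquad L_{c,t}\le s_{c,t}\le U_{c,t}.
\end{equation}
We call $|E_c|$ the \emph{size} of $c$. The largest size is denoted by $E$, and the sum of the \emph{distinct} sizes by $W$.

The \emph{grid} is a connected graph on a set $V$ of buses with a substation $r\in V$. Every line $e$ has a conductance $g_e>0$ and a capacity $u_e\ge0$. A load vector $p\in\R^V$ determines potentials $\theta$ by $\theta_r=0$ and
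$$\sum_{e=\set{v,b}}g_e(\theta_v-\theta_b)=p_v\qquad\text{for } v\neq r.$$
The flow on a line $e$ oriented from $a$ to $b$ is $f_e(p)=g_e(\theta_b-\theta_a)$. This is the usual linear (DC) power flow model. Converter $c$ is connected to a bus $v_c$, and bus $v$ has a base load $F_{v,t}$. We write $f_{e,t}(x)$ for the flow caused by the loads $F_{v,t}+\sum_{c:\,v_c=v}E_cx_{c,t}$. All data are rational. The problem is
\begin{equation}\label{eq:objective}
\text{Grid peak shaving:}\qquad\text{minimize } m \quad\text{where } |f_{e,t}(x)|\le u_e+m\ \text{ for all } e,t.
\end{equation}
For one line of zero capacity, this is the absolute peak shaving problem of \cite{Fink}.

The number of \emph{loops} $\beta$ is the number of lines minus $|V|-1$. A grid with $\beta=0$ is \emph{radial}. Every line $e$ lies in exactly one \emph{block}, which is a bridge or a maximal 2-connected subgraph. The number of loops of this block is $\beta_e\le\beta$.

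We prove that a fractional schedule can be rounded, without violating any buffer constraint, so that the flow on every line $e$ in every interval changes by
$$O\bigl(W+E\log(\beta+2)\bigr)\qquad\text{or, by a second algorithm,}\qquad O\bigl(E(T+\log(\beta_e+2))\bigr).$$
We also prove that a change of order $E\log\beta$ can be unavoidable. The exact statements are in Section~\ref{sec:ideas}.

\subsection{Approximation error}

The optimum $m^O$ of \eqref{eq:objective} can be zero or negative. Following \cite{Fink}, we measure a solution of value $m^A$ by its absolute error $m^A-m^O$. With $k$ distinct sizes we have $W\le kE$, so the better of our two algorithms has absolute error
$$O\bigl(E(\min\set{k,T}+\log(\beta+2))\bigr).$$
Our lower bounds concern only the logarithmic term. We have not removed the term $\min\set{k,T}$, and we do not claim that it is necessary. The result is thus tight, against the linear relaxation, when the number of sizes or the horizon is bounded.

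\subsection{Motivation}

Peak shaving is motivated in \cite{Fink} by the cost of dimensioning the distribution network. Each cable is dimensioned for its own peak, and a flat total consumption says little about a single feeder. Distribution grids have many buses but usually few loops, and heat pumps are sold in a limited range of ratings. This makes $\beta$ and $W$ natural parameters. One could open $\beta$ lines, round on the remaining tree and close the lines again, but this gives only a bound linear in $\beta$.

\subsection{Overview}

Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:reformulation} reduces rounding to a choice of signs. Section~\ref{sec:ideas} states the theorems and outlines the algorithms. Section~\ref{sec:structure} studies the structure of flows, and Section~\ref{sec:epochs} derives a general rounding procedure from it. Section~\ref{sec:rules} completes both algorithms. Lower bounds are proved in Section~\ref{sec:lower}, and Section~\ref{sec:conclusion} concludes. The main symbols are collected in the Appendix.

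\section{Related works and applications}\label{sec:related}

The closest work is \cite{Fink}, whose rounding along a forest is related to that of Lenstra, Shmoys and Tardos \cite{LST}. Fink and Hurink \cite{FH} proved that the problem with one bottleneck is NP-hard in general and polynomial for equal sizes.

With many coupling constraints, the standard tool is the Shapley--Folkman lemma. It is used in electricity markets \cite{ABDK} and in discrete resource allocation \cite{MC}, and its error grows with the number of constraints. General discrepancy bounds grow with the dimensions of the matrix \cite{JR} or with the Euclidean norms of its columns \cite{GFL}. In a grid, these norms grow with the lengths of the feeders.

Radial grids are related to single-source unsplittable flows. Dinitz, Garg and Goemans \cite{DGG} proved a one-sided additive bound, and Morell and Skutella \cite{MS} proved a two-sided one for sizes dividing each other. Weighted prefix sums are rounded in \cite{LR,BLRT}. For $\beta=0$, our first bound is essentially the two-way rounding of Knuth \cite{Knuth} applied to each size. None of these flow results includes Kirchhoff's voltage law.

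We use several known ideas.
\begin{itemize}
\item Rounding one binary digit at a time is due to Lov\'asz, Spencer and Vesztergombi \cite{LSV}. The pairing of consecutive entries appears in \cite{DFKO}.
\item Section~\ref{sec:epochs} combines the method of Beck and Fiala \cite{BF} with the halving argument of Bohus \cite{Bohus}. The sweep in Lemma~\ref{lem:arbitrary} is that of B\'ar\'any and Grinberg \cite{BG}.
\item Sets with the same purpose as those in Lemma~\ref{lem:ground} are called congestion reduction subsets in \cite{GLP,AMV}. The existence part of that lemma, with a larger constant, also follows from the stable committee theorem of Jiang, Munagala and Wang \cite{JMW}, with random walks as voters. Our greedy proof uses an identity related to the resistance curvature of \cite{DL}.
\item The lower bound realizes in a grid the logarithmic discrepancy of three permutations, discovered by Newman, Neiman and Nikolov \cite{NNN}. We argue with Haar functions, as in \cite{Kunisky}, and nest copies of a hard instance in the manner of \cite{CN}.
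\end{itemize}

\section{Reformulation of the problem}\label{sec:reformulation}

Let $\hat x_{c,t}=\sum_{i\le t}x_{c,i}$. By expanding \eqref{eq:buffer}, one computes integers $A_{c,t}$ and $B_{c,t}$ such that a binary $x$ is feasible if and only if
\begin{equation}\label{eq:prefix}
A_{c,t}\le\hat x_{c,t}\le B_{c,t}\qquad\text{for all } c,t;
\end{equation}
see \cite{Fink}. A binary $x$ is a \emph{rounding} of $y\in[0,1]^{C\times T}$ if $\floor{\hat y_{c,t}}\le\hat x_{c,t}\le\ceil{\hat y_{c,t}}$ for all $c,t$. If $y$ satisfies \eqref{eq:prefix}, then so does each of its roundings.

We write $\Phi(p)=\max_e|f_e(p)|$. A unit load causes a flow of at most one on every line, so
\begin{equation}\label{eq:trivial}
\Phi(p)\le\|p\|_1.
\end{equation}

A \emph{swap} consists of a converter $c$ and two different intervals from $\set{1,\dots,T+1}$, called its \emph{ends}. The interval $T+1$ is auxiliary. The swap puts the load $|E_c|$ on the bus $v_c$ at one end and the load $-|E_c|$ at the other end. Its \emph{sign} decides which end is the positive one. For a family of signed swaps, $p_t$ denotes the total load vector in interval $t$.

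\begin{lemma}\label{lem:swaps}
Suppose that for every family of swaps one can find in polynomial time signs with $|f_e(p_t)|\le\Delta_e$ for all $e,t$. Then, given $y\in[0,1]^{C\times T}$ and a linear cost function, one can find in polynomial time a rounding $x$ of $y$ which costs no more than $y$ and satisfies $|f_{e,t}(x)-f_{e,t}(y)|\le\Delta_e+E$.
\end{lemma}
\begin{proof}
Let $q=\ceil{\log_2C}$. For $\xi\in[0,1)$, define $z$ by $\hat z_{c,t}=2^{-q}\floor{2^q\hat y_{c,t}+\xi}$. Every entry and every prefix sum of $y$ is thereby rounded up or down to a multiple of $2^{-q}$. By \eqref{eq:trivial}, the flows change by at most $CE2^{-q}\le E$. As $\xi$ varies, $z$ takes at most $CT+1$ values and its mean is $y$. We take the cheapest of them.

Now assume that all entries of $z$ are multiples of $2^{-i}$, where $i\ge1$. For each converter, list the intervals whose entries are odd multiples. Form a swap from the first and the second, from the third and the fourth, and so on. A remaining interval is paired with $T+1$. Find signs for all these swaps, and change the listed entries by $\pm2^{-i}$ so that the load in each interval $t\le T$ changes by $2^{-i}p_t$. If the cost increases, reverse all signs.

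An entry or a prefix sum changes only if it is an odd multiple of $2^{-i}$, and it then moves to an adjacent multiple of $2^{-i+1}$. Hence it never passes an integer. After the steps $i=q,\dots,1$ we have a rounding of $y$. These steps change the flow on $e$ by at most $\sum_i2^{-i}\Delta_e\le\Delta_e$.
\end{proof}

\section{Ideas of the algorithms}\label{sec:ideas}

We solve the relaxation of \eqref{eq:objective} subject to \eqref{eq:prefix} and $0\le x_{c,t}\le1$, and round its solution by the following theorem.

\begin{theorem}\label{thm:round}
Let a grid, a matrix $y\in[0,1]^{C\times T}$ and a linear cost function be given. For each of the two bounds
\begin{enumerate}[label=(\alph*)]
\item $O\bigl(W+E\log(\beta+2)\bigr)$,
\item $O\bigl(E(T+\log(\beta_e+2))\bigr)$,
\end{enumerate}
a deterministic polynomial-time algorithm finds a rounding $x$ of $y$ which costs no more than $y$ and for which $|f_{e,t}(x)-f_{e,t}(y)|$ obeys this bound for every line $e$ and every interval $t$. The hidden constants are absolute.
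\end{theorem}

The proof has three steps. First, we split the grid into $O(\beta+1)$ sections, each of which meets the rest of the grid in at most two buses. Second, we remove most of the freedom in the signs, in such a way that the sections stay balanced whatever is done afterwards. The remaining choices then control a load which does not depend on the number of converters. In (a), the swaps are chained into trails, and Hall's theorem tells us where to cut the trails. Third, we make the remaining choices by iterated rounding. A few well-chosen linear equations suffice to protect all lines until the undecided load is halved.

\begin{theorem}\label{thm:error}
Grid peak shaving has a deterministic polynomial-time algorithm with absolute error $O(\min\set{W,ET}+E\log(\beta+2))$.
\end{theorem}
\begin{proof}
If the relaxation is infeasible, then so is the problem. Otherwise, an optimal relaxed solution $y$ has value at most $m^O$. Both roundings from Theorem~\ref{thm:round} are feasible, and each increases the value by at most the largest change of a flow. We return the better one.
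\end{proof}

\begin{theorem}\label{thm:lower}
The following holds already for $T=1$ and $E_c=1$ for all $c$.
\begin{enumerate}[label=(\roman*)]
\item For infinitely many $\beta$, there is an instance with $\beta$ loops in which a relaxed solution causes no flow, while every binary solution causes a flow of at least $\frac1{24}\log_2(\beta+2)-1$ on some line.
\item No polynomial-time algorithm has a constant absolute error unless $\mathrm P=\mathrm{NP}$. None has absolute error $o(\log\beta/\log\log\beta)$ unless $\mathrm{NP}\subseteq\bigcap_{\varepsilon>0}\mathrm{DTIME}(2^{n^\varepsilon})$.
\end{enumerate}
\end{theorem}

\section{Structure of flows in a grid}\label{sec:structure}

Consider the random walk which leaves a bus along a line chosen with probability proportional to its conductance. Let $r\in S\subseteq V$. The symmetric matrix $G_S$ is the inverse of the Laplacian restricted to $V\setminus S$, extended by zeros. We put $G=G_{\set r}$, so the potentials of a load $p$ are $Gp$. The vector $\Pi_Sp$ arises by moving each load $p_v$ to $S$ according to the distribution of the first bus of $S$ visited by the walk from $v$. We use the following standard facts \cite{LP,DB}.
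\begin{enumerate}[label=(F\arabic*)]
\item\label{f:hit} For $a\notin S$, the number $q_S(v,a)=G_S(v,a)/G_S(a,a)$ is the probability that the walk from $v$ visits $a$ before $S$. For $a\in S$ we put $q_S(v,a)=0$.
\item\label{f:split} If $r\in S'\subseteq S$, then $G_{S'}p=G_Sp+G_{S'}\Pi_Sp$.
\item\label{f:res} The number $R_S(a,b)=G_S(a,a)+G_S(b,b)-2G_S(a,b)$ is at most the effective resistance $R(a,b)=R_{\set r}(a,b)$. For each line $e=\set{a,b}$ we have $g_eR(a,b)\le1$. These products sum to $|V|-1$ (Foster's theorem).
\item\label{f:kron} There is a connected grid on the buses $S$, the Kron reduction, whose matrices $G_{S'}$ for $r\in S'\subseteq S$ are the restrictions of the original ones.
\end{enumerate}
For a nonnegative $\mu\in\R^V$, the \emph{exposure} of a bus $a$ is $m_S(a)=\sum_v\mu_vq_S(v,a)$. By \ref{f:hit}, it does not increase when $S$ grows.

\begin{lemma}\label{lem:exposure}
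Assume that $|p_v|\le\mu_v$ for all $v$ and that $\Pi_Sp$ vanishes outside $r$. Then $\Phi(p)\le\max_am_S(a)$.
\end{lemma}
\begin{proof}
By \ref{f:split}, we have $Gp=G_Sp$. For a line $e$ from $a$ to $b$, let $\varphi(v)=G_S(v,b)-G_S(v,a)$, so that $f_e(p)=g_e\sum_vp_v\varphi(v)$. Facts \ref{f:hit} and \ref{f:res} give $\varphi(b)\ge0\ge\varphi(a)$ and $\varphi(b)+|\varphi(a)|=R_S(a,b)\le1/g_e$.

The function $\varphi$ is zero on $S$ and harmonic outside $S\cup\set{a,b}$. Thus $\varphi(v)$ is the expected value of $\varphi$ at the first bus of this set visited from $v$, and
$$|\varphi(v)|\le\varphi(b)\,q_S(v,b)+|\varphi(a)|\,q_S(v,a).$$
We multiply by $g_e\mu_v$ and sum over $v$.
\end{proof}

\begin{lemma}\label{lem:ground}
For every $\mu\ge0$ and $K>0$, one can find in polynomial time a set $S\ni r$ such that $|S|-1\le\|\mu\|_1/K$ and $m_S(a)\le2K$ for every bus $a$.
\end{lemma}
\begin{proof}
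Start with $S_1=\set r$. In step $i$, write $G_i=G_{S_i}$ and $\psi_i=G_i\mu$. A bus $a$ is \emph{heavy} if $m_{S_i}(a)>2K$, that is, if $\psi_i(a)>2KG_i(a,a)$. Choose a heavy bus $a_i$ which maximizes
$$\psi_i(a)-KG_i(a,a),$$
and put $S_{i+1}=S_i\cup\set{a_i}$. When no heavy bus remains, we have a set $S=\set{r,a_1,\dots,a_n}$ with the required exposures. It remains to bound $n$.

Let $g^*_{ab}$ be the conductances of the Kron reduction to $S$, and let $\mu^*=\Pi_S\mu$. Fix $i$ and put $a=a_i$. By \ref{f:split}, we have $\psi_i=G_i\mu^*$ on $S$. Hence \ref{f:kron} gives
\begin{equation}\label{eq:kcl}
\mu^*_a=\sum_{b\in S}g^*_{ab}\bigl(\psi_i(a)-\psi_i(b)\bigr),\qquad
1=\sum_{b\in S}g^*_{ab}\bigl(G_i(a,a)-G_i(b,a)\bigr).
\end{equation}
If $b\in S_i$, then $\psi_i(b)=G_i(b,a)=0$. Since $a$ is heavy,
$$\psi_i(a)-\psi_i(b)\ge2K\bigl(G_i(a,a)-G_i(b,a)\bigr).$$
If $b=a_j$ with $j>i$, then $b$ was heavy already in step $i$, because exposures do not increase. The choice of $a$ yields
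$$\psi_i(a)-\psi_i(b)\ge K\bigl(G_i(a,a)-G_i(b,b)\bigr)=2K\bigl(G_i(a,a)-G_i(b,a)\bigr)-KR_{S_i}(a,b).$$
Substituting both inequalities into \eqref{eq:kcl} and using $R_{S_i}\le R$, we obtain
$$\mu^*_{a_i}\ge2K-K\sum_{j>i}g^*_{a_ia_j}R(a_i,a_j).$$
We sum over $i$. The reduced grid has $n+1$ buses and the same effective resistances, so the double sum is at most $n$ by Foster's theorem. Therefore $\|\mu\|_1=\|\mu^*\|_1\ge2Kn-Kn=Kn$.
\end{proof}

The number of loops enters through the next lemma. The unit load at a bus $v$ is denoted by $\one_v$. A \emph{segment} of an ordered set is a set of consecutive elements.

\begin{lemma}\label{lem:sections}
One can find a set $J\ni r$ and a partition of $V$ into at most $5\beta+1$ linearly ordered \emph{sections} with the following properties.
\begin{enumerate}[label=(S\arabic*)]
\item\label{s:ends} For each section, there are $a,b\in J$ and numbers $\lambda_v\in[0,1]$, nondecreasing along the section, such that $\Pi_J\one_v=(1-\lambda_v)\one_a+\lambda_v\one_b$ for all its buses $v$.
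\item\label{s:flow} If the sum of $p$ over every segment of every section is at most $\delta$ in absolute value, then $\Phi(p)\le\delta+\Phi(\Pi_Jp)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Repeatedly delete buses of degree one other than $r$, and call the rest the \emph{core}. The deleted buses form trees hanging from the core. Let $J$ consist of $r$ and of all buses with degree at least three in the core. The lines of the core split into $\ell$ paths, possibly closed, whose ends lie in $J$ and whose inner buses do not. We have $\ell=|J|-1+\beta$ and $2\ell\ge3(|J|-1)$. Thus $|J|\le2\beta+1$ and $\ell\le3\beta$.

Each $a\in J$ forms a section with the trees hanging from it. We order it by depth-first search and put $b=a$ and $\lambda_v=0$.

The inner buses of a path from $a$ to $b$ form a section with the trees hanging from them. We order these buses along the path, and let each be followed by its trees in depth-first order. For an inner bus $v$, let $\lambda_v$ be the fraction of the resistance of the path lying between $a$ and $v$. The buses of a hanging tree receive the value of the bus from which it hangs. Then \ref{s:ends} is the usual formula for the walk on a path.

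By \ref{f:split}, property \ref{s:flow} follows once the flows given by the potentials $G_Jp$ are at most $\delta$. On a line of a hanging tree, this flow is the total load beyond the line, which is a sum over a segment. Let $e$ be a line of a path from $a$ to $b$, and let $Z$ be the part of its section which lies after $e$. A unit load at $v$ draws $1-\lambda_v$ from $a$ and $\lambda_v$ from $b$. With all sums taken within the section, the flow on $e$ is
$$\sum_{v\in Z}p_v-\sum_v\lambda_vp_v=\int_0^1\Bigl(\sum_{v\in Z}p_v-\sum_{v:\,\lambda_v>\xi}p_v\Bigr)\,d\xi.$$
Both sets in the integrand are final segments. So, up to sign, the integrand is a sum over one segment.
\end{proof}

\section{Rounding in epochs}\label{sec:epochs}

The next procedure handles variables which act in several time intervals at once. Each interval renews its equations according to its own progress, and this keeps the horizon out of the bound. We call a coordinate \emph{free} if it lies strictly between $-1$ and $1$.

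\begin{lemma}\label{lem:epochs}
Let load vectors $p_{j,t}$, for $j=1,\dots,n$ and finitely many intervals $t$, satisfy
$$\sum_t\|p_{j,t}\|_1\le\kappa\ \text{ for all } j,\qquad \sum_j\|p_{j,t}\|_1\le M\ \text{ for all } t.$$
Let $z^0\in[-1,1]^n$ and $d\ge0$ homogeneous linear equations be given. One can find in polynomial time a point $z\in[-1,1]^n$ with at most $2d$ free coordinates such that $z-z^0$ satisfies the equations and, for every $t$,
$$\Phi\Bigl(\sum_j(z_j-z^0_j)\,p_{j,t}\Bigr)\le16\kappa\log_2(2+M/\kappa).$$
\end{lemma}
\begin{proof}
Start with $z=z^0$. Let $I$ be the current set of free coordinates. Put $\mu_t=\sum_{j\in I}|p_{j,t}|$, with absolute values taken entrywise, and $M_t=\|\mu_t\|_1$. Intervals with $M_t=0$ are ignored.

For each $t$, the run is divided into \emph{epochs}. At the start of an epoch, we compute a set $S_t$ by Lemma~\ref{lem:ground} for $\mu_t$ and $K=4\kappa$. The epoch ends, and the next one starts, when $M_t$ has dropped to at most half of its starting value. While $|I|>2d$, we repeat two steps.
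\begin{enumerate}
\item Find a nonzero vector $h$ supported on $I$ which satisfies the $d$ given equations and for which $\Pi_{S_t}\sum_jh_jp_{j,t}$ vanishes outside $r$ for every $t$.
\item Move $z$ in the direction $h$ until one more coordinate reaches $\pm1$.
\end{enumerate}
During an epoch, interval $t$ imposes $|S_t|-1\le2M_t/K=M_t/(2\kappa)$ equations. Since $\sum_tM_t\le\kappa|I|$, there are at most $|I|/2+d<|I|$ equations in total, and $h$ exists.

There are at most $n$ iterations. The coefficients of the equations have polynomial length and do not involve the values $z_j$. Hence each iteration multiplies the common denominator of $z$ by an integer of polynomial length, and the running time is polynomial.

Fix $t$. The change of its load during one epoch is bounded entrywise by twice the starting vector $\mu_t$, and its image under $\Pi_{S_t}$ vanishes outside $r$. By Lemma~\ref{lem:exposure}, the epoch changes every flow by at most $4K=16\kappa$. Once $M_t\le8\kappa$, all later changes together contribute at most $16\kappa$ by \eqref{eq:trivial}. If $i\ge1$ epochs start with $M_t>8\kappa$, then $M>2^{i+2}\kappa$. So $i+1\le\log_2(2+M/\kappa)$, and this holds for $i=0$ as well.
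\end{proof}

Applied directly to the swaps, Lemma~\ref{lem:epochs} would have $M$ proportional to the number of converters. The next section replaces this number by the number of loops.

\section{Rounding rules}\label{sec:rules}

\begin{lemma}\label{lem:few}
For every family of swaps, one can find in polynomial time signs such that, for every $t$,
$$\Phi(p_t)\le5W+192E\log_2\bigl(2+(5\beta+1)W/E\bigr).$$
\end{lemma}
\begin{proof}
\emph{Links.} Take the sections from Lemma~\ref{lem:sections}. For each section, interval $t$ and size $w$, form the \emph{list} of the ends at $t$ of all swaps of size $w$ located in this section, sorted in the order of the section. Join the first end to the second by a \emph{link}, the third to the fourth, and so on. A link between ends at buses $v$ and $v'$ has \emph{length} $|\lambda_v-\lambda_{v'}|$. By \ref{s:ends}, the links of one list have total length at most $1$.

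Every swap has two ends, and every end is in at most one link. So the links join the swaps into paths and cycles, which we call \emph{trails}. Traverse each trail, and make each swap negative at the end where we enter it and positive at the end where we leave it. Every link now joins two opposite loads.

\emph{Cutting the trails.} Go through the links of each trail in order and group them into \emph{runs}, closing a run as soon as its length reaches $1$. A closed run has length in $[1,2)$. Each trail has at most one further run, of length less than $1$.

Any $i$ closed runs have total length at least $i$, so they contain links of at least $i$ different lists. By Hall's theorem, we can choose one link from every closed run so that no two chosen links belong to the same list. We find them by bipartite matching and delete them.

The trails fall apart into \emph{pieces}. An end which is now in no link is \emph{loose}. Every list has at most three loose ends, and every piece has at most two. No piece contains a whole closed run. Hence a piece meets at most two closed runs and one further run, and its links have total length less than $5$.

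\emph{Signs of the pieces.} We may reverse all signs in any piece, since every remaining link still joins opposite loads. The ends of a list which lie in a segment of the section are consecutive in the list. Their loads cancel, except for at most three loose ends and at most two links leaving the segment. Summing over the sizes, we see that \ref{s:flow} applies with $\delta=5W$, whichever pieces are reversed. Thus
\begin{equation}\label{eq:few}
\Phi(p_t)\le5W+\Phi(\Pi_Jp_t).
\end{equation}

Let $p_{j,t}$ be the image under $\Pi_J$ of the load of piece $j$ in interval $t$. By \ref{s:ends}, a loose end of size $w$ contributes at most $w$ to $\|p_{j,t}\|_1$. A link of length $\gamma$ contributes at most $2w\gamma$. Counting by pieces and by lists, respectively, gives
$$\sum_t\|p_{j,t}\|_1\le2E+10E=12E,\qquad\sum_j\|p_{j,t}\|_1\le(5\beta+1)(3W+2W).$$
We apply Lemma~\ref{lem:epochs} with $z^0=0$, $d=0$ and $\kappa=12E$, and reverse the pieces with $z_j=-1$. Then $\Pi_Jp_t=\sum_jz_jp_{j,t}$, and the claim follows from \eqref{eq:few}.
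\end{proof}

\begin{lemma}\label{lem:arbitrary}
Let $d=T+1$. For every family of swaps, one can find in polynomial time signs such that, for all $e$ and $t$,
$$|f_e(p_t)|\le12dE+32E\log_2\bigl(2+d(5\beta_e+1)\bigr).$$
\end{lemma}
\begin{proof}
We work with fractional signs $z_j\in[-1,1]$, initially zero. Swap $j$ puts the load $z_jw_{j,t}$ on its bus, where $|w_{j,t}|\le E$ and $w_{j,t}\neq0$ for two intervals $t$. A sign which reaches $\pm1$ is never changed again.

For a block $Q$, let $r_Q$ be its bus nearest to $r$. A bus is \emph{behind} $Q$ if it lies in $Q\setminus\set{r_Q}$ or is separated from $r$ by a bus of this set. Its \emph{entry} is the bus of $Q$ nearest to it. The flows on the lines of $Q$ can be computed in the grid $Q$ with substation $r_Q$, by moving the loads behind $Q$ to their entries and ignoring all other loads.

We process each block after all blocks behind it, and maintain the following invariant.
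\begin{quote}
Just after $Q$ is processed, the swaps behind $Q$ have total load zero in every interval, and at most $2d$ of them are free.
\end{quote}
Swaps still free at the very end receive arbitrary signs.

When we come to $Q$, the moved load at each bus of $Q$ is zero. Indeed, swaps located at a bus of $Q\setminus\set{r_Q}$ still have $z_j=0$, and the invariant covers the blocks attached there. So it suffices to bound the flows in $Q$ caused by the changes of $z$ from now on. There are three stages.

\emph{Sweep.} Apply Lemma~\ref{lem:sections} to the grid $Q$. In each section, take the swaps one by one in the order of their entries, and let $\lambda_j$ be the value at the entry of swap $j$. Whenever more than $2d$ of the swaps taken so far in this section are free, find a nonzero $h$ supported on these free swaps with
$$\sum_jh_jw_{j,t}=0\quad\text{and}\quad\sum_jh_j\lambda_jw_{j,t}=0\qquad\text{for } t=1,\dots,d.$$
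Move along $h$ until one more sign reaches $\pm1$.

After the first $i$ swaps are handled, their changes of load sum to zero in every interval. At most $2d$ of them change later, each by a load of at most $2E$. Hence the change caused by the whole sweep is at most $4dE$ on an initial segment and at most $8dE$ on any segment. Its image under $\Pi_J$ is zero by \ref{s:ends}. By \ref{s:flow}, it causes flows of at most $8dE$.

\emph{Epochs.} At most $2d(5\beta_e+1)$ swaps behind $Q$ are now free, where $e$ is any line of $Q$. We apply Lemma~\ref{lem:epochs} to them in the grid $Q$, with $\kappa=2E$, $M=2d(5\beta_e+1)E$ and the $d$ equations $\sum_jh_jw_{j,t}=0$. This establishes the invariant and causes flows of at most $32E\log_2(2+d(5\beta_e+1))$.

\emph{Later changes.} At most $2d$ swaps behind $Q$ change afterwards. By \eqref{eq:trivial}, they cause flows of at most $4dE$.
\end{proof}

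\begin{proof}[Proof of Theorem~\ref{thm:round}]
Combine Lemma~\ref{lem:swaps} with Lemma~\ref{lem:few} for (a), and with Lemma~\ref{lem:arbitrary} for (b). The bounds simplify because $E\log_2(W/E)\le W$ and $\log_2d\le d$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

A \emph{gadget} consists of variables $j$ with given values $y_j\in[0,1]$ and of $\ell$ nonempty sets of variables, called \emph{tests}. Every variable lies in the same number $d\ge1$ of tests. For a binary $x$ and a test $P$, let $\sigma_P=\sum_{j\in P}(x_j-y_j)$. The \emph{gap} of the gadget is $\rho=\min_x\max_P|\sigma_P|$.

\begin{lemma}\label{lem:gadget}
Let $h\ge1$, and let $n$ be the number of variables in $\sum_{i=0}^{h-1}(2\ell)^i$ copies of a gadget. There is an instance with $T=1$, $n$ converters of size one and $(3d-1)n$ loops in which a relaxed solution causes no flow and
$$m^O\ge\frac{h\rho}{12d}-\frac12.$$
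If $\rho=0$, then $m^O\le1$. The instance can be built in time polynomial in $n$ and in the size of the gadget.
\end{lemma}
\begin{proof}
The first copy has depth one and owns the real interval $[0,1)$. The interval of each copy is divided equally among its tests. The part of a test $P$ is $[\tau^1_P,\tau^3_P)$, with midpoint $\tau^2_P$. If the depth is less than $h$, each half of this part is given to a new copy of the next depth.

The grid contains three paths starting at $r$, whose lines have conductance $4d^2n^3$. Each path has one bus for every test of every copy. On the $i$-th path, these buses are sorted by decreasing $\tau^i_P$ from $r$. Every variable $j$ has its own bus, joined by lines of conductance one to the $3d$ buses of its tests. Counting lines and buses gives $(3d-1)n$ loops.

The bus of $j$ has base load $-y_j$ and a converter with $E_c=1$ whose buffer allows both states. All capacities are zero. The relaxed solution $y$ causes no flow.

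Let $x$ be binary. By \eqref{eq:trivial}, every flow is at most $n$. Each path has at most $dn$ lines, so the potentials on the paths are at most $\eta=1/(4dn)$ in absolute value. Consequently, each of the $3d$ lines at the bus of $j$ carries $(x_j-y_j)/(3d)$ up to an error of $2\eta$. Exactly $dn$ such lines meet each path. A line of a path therefore carries
\begin{equation}\label{eq:path}
\frac1{3d}\sum_{P\text{ beyond the line}}\sigma_P
\end{equation}
up to an error of $2\eta dn=1/2$. If $\rho=0$, we can make all $\sigma_P$ zero, and then every flow is at most $1$.

For the lower bound, start in the first copy. Choose its test $P$ with $|\sigma_P|\ge\rho$. Continue in the left half of the part of $P$ if $\sigma_P\ge0$, and in the right half otherwise. After $h$ such choices, take a point $\tau$ in the last chosen half, and put $X_i=\sum_{P:\,\tau^i_P\le\tau}\sigma_P$.

In $X_1-2X_2+X_3$, a test has coefficient $1$ if $\tau$ lies in its left half, $-1$ if $\tau$ lies in its right half, and $0$ otherwise. Only the $h$ chosen tests contribute, so $X_1-2X_2+X_3\ge h\rho$. Thus $|X_i|\ge h\rho/4$ for some $i$. A nonzero $X_i$ is the sum in \eqref{eq:path} for a line of the $i$-th path, which proves the bound.
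\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For (i), take one variable with value $1/2$ and one test. Then $\rho=1/2$ and $\beta=2^{h+1}-2$, and Lemma~\ref{lem:gadget} gives $m^O\ge h/24-1/2$.

For (ii), consider an instance of 3-dimensional matching, which is NP-complete \cite{GJ}. If it has no fractional perfect matching, the answer is negative. Otherwise, let $y$ be one. The triples are the variables, and each element gives the test formed by the triples containing it. So $d=3$ and every $\sigma_P$ is an integer. The gap is zero if a perfect matching exists, and at least one otherwise. By Lemma~\ref{lem:gadget}, an algorithm with absolute error less than $h/36-3/2$ distinguishes the two cases.

Let $\nu$ be the larger of $2\ell$ and the number of triples. Then $2^{h}\le\beta\le8\nu^{h+1}$. For a constant $h$ the reduction is polynomial, which proves the first claim. For the second one, fix $\varepsilon>0$ and take $h=\ceil{\nu^\varepsilon}$. Then $\log\beta/\log\log\beta=O(h)$. An error $o(\log\beta/\log\log\beta)$ would thus decide 3-dimensional matching in time $2^{O(\nu^\varepsilon\log\nu)}$, for every $\varepsilon>0$.
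\end{proof}

\section{Conclusion}\label{sec:conclusion}

In the linear power flow model, a fractional schedule of heat pumps can be rounded with an error on every line which does not depend on the number of houses or buses. If the number of pump sizes is bounded, the worst-case rounding error is $\Theta(E\log(\beta+2))$ for every horizon. The same holds for arbitrary sizes and a bounded horizon, and then each line is affected only by the loops of its own block. The constants were not optimized.

Two questions are not answered here. The first is whether the bound $O(E\log(\beta+2))$ holds when both the number of sizes and the horizon are unbounded. The second is whether a smaller error is possible in planar grids, since the grids of Section~\ref{sec:lower} are in general not planar.

\begin{thebibliography}{99}\small\setlength{\itemsep}{0pt}
\bibitem{ABDK} M.~\c{S}. Ahunbay, M. Bichler, T. Dobos, J. Kn\"orr. Solving large-scale electricity market pricing problems in polynomial time. arXiv:2312.07071.
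\bibitem{AMV} K. Axiotis, A. Madry, A. Vladu. Faster sparse minimum cost flow by electrical flow localization. FOCS 2021.
\bibitem{BG} I. B\'ar\'any, V.~S. Grinberg. On some combinatorial questions in finite-dimensional spaces. \emph{Linear Algebra Appl.} 41, 1981.
\bibitem{BF} J. Beck, T. Fiala. ``Integer-making'' theorems. \emph{Discrete Appl. Math.} 3, 1981.
\bibitem{BLRT} K. B\'erczi, S. Liu, V. Reis, J. Tarnawski. Weighted equitability and matroid-constrained discrepancy. arXiv:2608.13983.
\bibitem{Bohus} G. Bohus. On the discrepancy of 3 permutations. \emph{Random Structures Algorithms} 1, 1990.
\bibitem{CN} J. Chuzhoy, J. Naor. New hardness results for congestion minimization and machine scheduling. \emph{J. ACM} 53, 2006.
\bibitem{DL} K. Devriendt, R. Lambiotte. Discrete curvature on graphs from the effective resistance. \emph{J. Phys. Complexity} 3, 2022.
\bibitem{DGG} Y. Dinitz, N. Garg, M.~X. Goemans. On the single-source unsplittable flow problem. \emph{Combinatorica} 19, 1999.
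\bibitem{DFKO} B. Doerr, T. Friedrich, C. Klein, R. Osbild. Unbiased matrix rounding. SWAT 2006.
\bibitem{DB} F. D\"orfler, F. Bullo. Kron reduction of graphs with applications to electrical networks. \emph{IEEE Trans. Circuits Syst. I} 60, 2013.
\bibitem{Fink} J. Fink. Approximation algorithms for scheduling a group of heat pumps. arXiv:2001.08632.
\bibitem{FH} J. Fink, J.~L. Hurink. Minimizing costs is easier than minimizing peaks when supplying the heat demand of a group of houses. \emph{European J. Oper. Res.} 242, 2015.
\bibitem{GLP} Y. Gao, Y.~P. Liu, R. Peng. Fully dynamic electrical flows: sparse maxflow faster than Goldberg--Rao. FOCS 2021.
\bibitem{GJ} M.~R. Garey, D.~S. Johnson. \emph{Computers and Intractability}. Freeman, 1979.
\bibitem{GFL} S. Guo, E.~X. Fang, J. Lu. Vector balancing via directional total variation. arXiv:2609.11189.
\bibitem{JR} H. Jiang, V. Reis. A tighter relation between hereditary discrepancy and determinant lower bound. SOSA 2022.
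\bibitem{JMW} Z. Jiang, K. Munagala, K. Wang. Approximately stable committee selection. STOC 2020.
\bibitem{Knuth} D.~E. Knuth. Two-way rounding. \emph{SIAM J. Discrete Math.} 8, 1995.
\bibitem{Kunisky} D. Kunisky. The discrepancy of unsatisfiable matrices and a lower bound for the Koml\'os conjecture constant. \emph{SIAM J. Discrete Math.} 37, 2023.
\bibitem{LST} J.~K. Lenstra, D.~B. Shmoys, \'E. Tardos. Approximation algorithms for scheduling unrelated parallel machines. \emph{Math. Program.} 46, 1990.
\bibitem{LR} S. Liu, V. Reis. Weighted chairman assignment and flow-time scheduling. arXiv:2511.18546.
\bibitem{LSV} L. Lov\'asz, J. Spencer, K. Vesztergombi. Discrepancy of set-systems and matrices. \emph{European J. Combin.} 7, 1986.
\bibitem{LP} R. Lyons, Y. Peres. \emph{Probability on Trees and Networks}. Cambridge University Press, 2016.
\bibitem{MC} A. Maggiar, O. Candogan. Distributed optimization of $M$-convex functions subject to linear constraints via continuous relaxation and Shapley--Folkman decomposition. arXiv:2611.27732.
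\bibitem{MS} S. Morell, M. Skutella. Single source unsplittable flows with arc-wise lower and upper bounds. IPCO 2020.
\bibitem{NNN} A. Newman, O. Neiman, A. Nikolov. Beck's three permutations conjecture: a counterexample and some consequences. FOCS 2012.
\end{thebibliography}

\section{Appendix}

The table lists the symbols shared by several sections.
\medskip

\begin{tabular}{cl}
$C$, $T$ & numbers of converters and time intervals\\
$E$, $W$ & largest size of a converter; sum of the distinct sizes\\
$x$, $y$ & binary schedule; fractional schedule\\
$\hat x_{c,t}$ & prefix sum $\sum_{i\le t}x_{c,i}$\\
$m^O$, $m^A$ & optimal value; value found by an algorithm\\
$V$, $r$ & set of buses; substation\\
$g_e$, $u_e$ & conductance and capacity of a line\\
$\beta$, $\beta_e$ & number of loops of the grid; of the block containing $e$\\
$f_e(p)$, $\Phi(p)$ & flow caused by a load vector $p$; its largest absolute value\\
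$G_S$ & inverse Laplacian with the buses of $S$ grounded\\
$\Pi_S$ & transfer of loads to $S$ along the random walk\\
$R(a,b)$ & effective resistance\\
$J$, $\lambda_v$ & buses bounding the sections; position of $v$ in its section\\
\end{tabular}

\end{document}
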